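\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\fp}{\mathsf{fp}}
\newcommand{\FP}{\mathcal{FP}}
\newcommand{\eps}{\varepsilon}

\title{Latency and Reliability of Pipeline Workflows on\\
Communication Homogeneous Platforms:\\
NP-Completeness and an ETH-Tight Approximation Scheme}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Replicating the intervals of a pipeline on several processors protects it against failures, at a cost in latency. Benoit, Rehn-Sonigo and Robert proved that meeting both a latency threshold and a failure probability threshold is NP-hard when links are heterogeneous. They conjectured the same for identical links, when processors differ in speed and in failure probability.

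We prove this conjecture, already for two stages and two speeds, and we determine how well the problem with identical links can be approximated. Let $m$ be the number of processors and $N$ the input length. If either threshold must be met exactly, then trivial algorithms are essentially the best polynomial ones, unless $\mathrm P=\mathrm{NP}$. If both thresholds may be exceeded by a factor $1+\eps$, for a fixed $\eps>0$, then time $N^{O(\log m/\log\log m)}$ suffices. Under the Exponential Time Hypothesis (ETH), this exponent is optimal up to a constant factor. The matching bounds extend to larger latency factors.
\end{abstract}

\noindent\textbf{Keywords:} pipeline, replication, latency, reliability, complexity, bi-criteria approximation.

\section{Introduction}

A pipeline application pushes a stream of data sets through a chain of stages. When processors may break down, the chain can be cut into intervals, and each interval can be run by a whole group of processors. The execution succeeds if every group keeps one survivor. Large groups are safer, but their input has to be sent to each member in turn, and in the worst case they advance at the pace of their slowest member. A user therefore sets two thresholds, one for the latency and one for the failure probability, and asks for a mapping that meets both.

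This problem is due to Benoit, Rehn-Sonigo and Robert~\cite{BRR}. They solved it in polynomial time when the links are identical and the processors share either one speed or one failure probability. Their main hardness result, Theorem~7 of~\cite{BRR}, is for \emph{Fully Heterogeneous} platforms, and its proof encodes integers in the link bandwidths. In between lie the \emph{Communication Homogeneous} platforms with arbitrary speeds and failure probabilities, such as a cluster of different machines behind one switch. This case is conjectured to be NP-hard in~\cite[Section~4.4]{BRR}. To our knowledge, the conjecture has remained open.

We settle the conjecture, and then ask what can be gained by relaxing the thresholds. An $(\alpha,\beta)$-algorithm may exceed the latency threshold by a factor $\alpha$, and the failure threshold by a factor $\beta$. For \emph{Communication Homogeneous} platforms with $m$ processors and input length $N$, and for fixed $\gamma,\eps\in(0,1)$, we prove the following.
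\begin{itemize}
\item The exact problem is NP-complete with two stages and two speeds. Even then, there is no polynomial $(m^{1-\gamma},1)$-algorithm unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:two}). The ratios $(m,1)$ are easy to achieve.
\item With an arbitrary number of stages, there is no polynomial $(1,2^{N^{1-\gamma}})$-algorithm unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{th:lat}). The ratios $(1,2^N)$ are easy to achieve.
\item For every $\alpha\ge1+\eps$, there is an $(\alpha,1+\eps)$-algorithm with running time $N^{O(E(m,\alpha))}$ (Theorem~\ref{th:alg}), where
\[
E(m,\alpha)=1+\frac{\log m}{\log(\alpha\log m)}.
\]
\item Under ETH, the exponent cannot be lowered to $o(E(m,\alpha))$, even for $\beta=2^{N^{1-\gamma}}$. This holds for every constant $\alpha$, and for every non-decreasing, efficiently computable $\alpha=m^{o(1)}$ (Theorem~\ref{th:eth}).
\end{itemize}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:ex} gives two examples, which explain where the hardness and the exponent $E$ come from. The proofs are in Section~\ref{sec:res}. Section~\ref{sec:conc} discusses earlier work and open questions.

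\section{Framework and optimization problems}\label{sec:model}

\subsection{Framework}

We use the model of~\cite{BRR}. The pipeline has $n$ stages. Stage $i$ reads data of size $\delta_{i-1}$, performs $w_i$ operations, and writes data of size $\delta_i$. The platform has $m$ processors. Processor $u$ has speed $s_u>0$ and fails with probability $\fp_u\in[0,1]$, independently of the others. Communications obey the one-port rule. Throughout the paper the platform is \emph{Communication Homogeneous}: all links have the same bandwidth, which we scale to $1$.

All numbers are non-negative rationals written in binary, and $N\ge\max(n,m)$ is the length of the instance. Logarithms are in base $2$ unless indicated otherwise.

\subsection{Bi-criteria mapping problem}

A \emph{mapping} consists of \emph{cuts} $0=c_1<\dots<c_p<n$ and of disjoint non-empty sets of processors $A_1,\dots,A_p$, called \emph{groups}. With $c_{p+1}=n$, group $A_j$ executes the interval of stages $c_j+1,\dots,c_{j+1}$, whose total work is denoted $W_j$. For a set $A$ of processors, let $q(A)=\prod_{u\in A}\fp_u$. We write
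\[
k_j=|A_j|,\qquad \sigma_j=\min_{u\in A_j}s_u,\qquad q_j=q(A_j).
\]
The latency and the failure probability of the mapping are
\begin{align}
T_{\mathsf{latency}}&=\sum_{j=1}^p\Bigl(k_j\delta_{c_j}+\frac{W_j}{\sigma_j}\Bigr)+\delta_n,\label{eq:lat}\\
\FP&=1-\prod_{j=1}^p(1-q_j)=\sum_{j=1}^p q_j\prod_{i<j}(1-q_i).\label{eq:fp}
\end{align}
Thus $\FP$ is non-decreasing in each $q_j$, it does not increase when a group is deleted, and it lies between $\max_jq_j$ and $\sum_jq_j$.

An instance also contains thresholds $L>0$ and $F\in[0,1]$. A mapping is \emph{feasible} if $T_{\mathsf{latency}}\le L$ and $\FP\le F$. The decision problem asks whether a feasible mapping exists. It is in NP, since \eqref{eq:lat} and \eqref{eq:fp} can be evaluated exactly.

An \emph{$(\alpha,\beta)$-algorithm} either returns a mapping with $T_{\mathsf{latency}}\le\alpha L$ and $\FP\le\beta F$, or correctly reports that no mapping is feasible. This is the usual gap formulation of multi-criteria approximation~\cite{PY}. An $\alpha$-approximation of the minimum latency under a failure threshold yields an $(\alpha,1)$-algorithm. A $\beta$-approximation for the converse problem yields a $(1,\beta)$-algorithm.

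\section{Motivating examples}\label{sec:ex}

Our first example is a variation on one in~\cite[Section~3]{BRR}, which opposes a slow reliable processor to many fast unreliable ones. Take two stages with $(w_1,w_2)=(1,100)$ and $(\delta_0,\delta_1,\delta_2)=(10,1,1)$, and let $L=35$. One processor has speed $1$ and failure probability $2^{-10}$. Thirteen processors have speed $100$: eleven fail with probability $1/2$, one with probability $1/3$, and one with probability $1/6$.

A single interval cannot use the slow processor and can afford only three fast ones, so it fails with probability at least $1/36$. With two intervals, $q_1q_2\ge 6144^{-2}$, and the best we can hope for is $q_1=q_2=1/6144$. We reach it, with latency $20+1+12+1+1=35$, by giving stage~1 to the slow processor and to the processor of failure probability $1/6$, and stage~2 to all the others. The lesson is that, once several groups are needed, sharing the processors among them is a number partitioning problem.

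How many groups can be needed? Take $p$ stages with $w_j=R^j$, $\delta_{j-1}=R^{-j}$ and $\delta_p=1$. For each $j$, take a class of $R^j$ processors of speed $R^j$ and failure probability $2^{-R^{p-j}}$. Mapping stage $j$ on class $j$ gives latency $2p+1$ and $\FP\le p2^{-R^p}$. Now allow any latency up to $R/2$. A group that starts at stage $j$ and also runs stage $j+1$ has at most $R^{j+1}/2$ members, all from classes $j+1$ and above. It fails with probability at least $2^{-R^p/2}$, which is far worse. So with $R=2\alpha(2p+1)$, all $p$ groups are needed even if the latency is relaxed by a factor $\alpha$. Since $m$ is about $R^p$, the number $p$ is of order $E(m,\alpha)$.

\section{Complexity results}\label{sec:res}

We first treat the problems in which one threshold is strict. We then give the approximation scheme, and finally the matching lower bound.

\subsection{Preliminary lemmas}

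The first lemma uses exchanges similar to those of~\cite[Lemma~1]{BRR}.

\begin{lemma}\label{lem:normal}
By deleting groups and reassigning their stages, any mapping can be turned into one with $\sigma_1<\dots<\sigma_p$ and $k_1<\dots<k_p$, without increasing its latency or its failure probability.
\end{lemma}

\begin{proof}
If $\sigma_j\ge\sigma_{j+1}$, delete $A_{j+1}$ and give its stages to $A_j$. If $\sigma_j<\sigma_{j+1}$ and $k_j\ge k_{j+1}$, delete $A_j$ and give its stages to $A_{j+1}$. Neither operation increases \eqref{eq:lat} or \eqref{eq:fp}. Repeat as long as possible.
\end{proof}

\begin{lemma}\label{lem:easy}
There are a polynomial $(m,1)$-algorithm and a polynomial $(1,2^N)$-algorithm. Instances with $F=0$ can be solved exactly in polynomial time.
\end{lemma}

\begin{proof}
In a feasible mapping, give all stages to the group with the largest $\sigma_j$. This multiplies the latency by at most $m$ and does not increase $\FP$. Hence it suffices to try, for each speed $\sigma$ and each $k$, a single interval on the $k$ most reliable processors of speed at least $\sigma$.

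If $F>0$, then $2^NF\ge1$, so it suffices to minimize the latency, which the fastest processor does alone. If $F=0$, every group must contain a processor with $\fp_u=0$, and it is optimal to use the fastest such processor alone.
\end{proof}

Two of our reductions start from \textsc{Equal-Partition}: given positive integers $x_1,\dots,x_t$ of sum $pT$, can they be split into $p$ parts of sum $T$? Both use the following encoding. Let $M=pT+1$, and fix $\gamma\in(0,1)$. A \emph{ladder} is an instance with $p$ stages in which each processor $u$ has an integer weight $\omega_u\ge0$, and:
\begin{itemize}
\item there are $t$ \emph{item} processors, the $i$-th having weight congruent to $x_i$ modulo $M$, and all other weights are multiples of $M$;
\item the total weight is $pG$, for an integer $G\equiv T\pmod M$;
\item $\fp_u=2^{-\lambda\omega_u}$ and $F=p\,2^{-\lambda G}$.
\end{itemize}
To choose $\lambda$, note that the instance has length $N\le\lambda N_0$, where $N_0\ge p$ does not depend on $\lambda$ and is linear in $pG$ plus the length of the remaining data. We set $\lambda=(2N_0)^{\lceil1/\gamma\rceil}$, so that $N$ is polynomial in $N_0$.

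\begin{lemma}\label{lem:ladder}
In a ladder, a mapping with $p$ groups of weight $G$ has $\FP\le F$. Conversely, in a mapping with $\FP\le2^{N^{1-\gamma}}F$, every group has weight at least $G$. If such a mapping has $p$ groups, then the \textsc{Equal-Partition} instance has a solution.
\end{lemma}

\begin{proof}
The first claim follows from $\FP\le\sum_jq_j$. Next, $N^{1-\gamma}\le\lambda^{1-\gamma}N_0\le\lambda/2$ and $\log p<\lambda/2$. Therefore $q_j\le 2^{N^{1-\gamma}}F<2^{-\lambda(G-1)}$, and each group has weight at least $G$. If there are $p$ groups, then each has weight exactly $G$ and every item is used. In each group, the sum of the $x_i$ is congruent to $T$ modulo $M$ and lies in $[0,M-1]$. So it equals $T$.
\end{proof}

\subsection{Bi-criteria problems with a strict failure threshold}

\begin{theorem}\label{th:two}
On \emph{Communication Homogeneous} platforms, the bi-criteria decision problem is NP-complete, even with two stages and two distinct speeds. Under the same restriction, for every fixed $\gamma\in(0,1)$, there is no polynomial $(m^{1-\gamma},1)$-algorithm unless $\mathrm P=\mathrm{NP}$.
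\end{theorem}

\begin{proof}
We reduce from \textsc{Product-Partition}, which is NP-complete~\cite{NBCK}: given positive integers $x_1,\dots,x_t$, is there a set $J$ with $\prod_{i\in J}x_i=\prod_{i\notin J}x_i$? We may assume that $\prod_ix_i=Y^2$ for an integer $Y$, since otherwise the answer is no. Let $\zeta=Y^2+1$ and $K=(2t+13)^{\lceil1/\gamma\rceil}$.

The pipeline has $(w_1,w_2)=(1,K)$ and $(\delta_0,\delta_1,\delta_2)=(1,1/K,1)$. The platform has
\begin{itemize}
\item one slow processor, of speed $1$ and failure probability $\zeta^{-K}$;
\item $K$ processors of speed $K$ and failure probability $1/\zeta$;
\item $t$ item processors of speed $K$ and failure probabilities $1/x_1,\dots,1/x_t$.
\end{itemize}
Let $q=\zeta^{-K}/Y$, so that the product of all failure probabilities is $q^2$. Set $L=t+6$ and $F=1-(1-q)^2$. This instance has polynomial size. Since $m\le2K$ and $K^\gamma>2(t+6)$, we have $m^{1-\gamma}L<K$.

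Suppose that $J$ exists. Give stage~1 to the slow processor and the items of $J$, and stage~2 to all other processors. Then $q_1=q_2=q$, so $\FP=F$. The latency is at most $(t+1)+1+(K+t)/K+1+1\le L$.

For both claims, it remains to show that any mapping with $\FP\le F$ and latency below $K$ yields a set $J$. In such a mapping the slow processor does not run stage~2. A single interval would therefore use at most $K-1$ processors, all fast, and would fail with probability at least $\zeta^{-(K-1)}\ge2q>F$. So there are two groups, and $q_1q_2\ge q^2$. Then
\[
(1-q)^2\le(1-q_1)(1-q_2)\le\bigl(1-\sqrt{q_1q_2}\bigr)^2\le(1-q)^2 .
\]
Equality throughout forces $q_1=q_2=q$. Let $J$ be the set of items in the first group. We have $\zeta^e\prod_{i\in J}x_i=\zeta^KY$ for some integer $e\ge0$. Since $\zeta$ is coprime to $Y$ and to every $x_i$, we get $\prod_{i\in J}x_i=Y$.
\end{proof}

\paragraph{Remark.} Identical links are a special case of heterogeneous links, so Theorem~\ref{th:two} implies Theorem~7 of~\cite{BRR}. The problem is polynomial with one speed~\cite[Theorem~5]{BRR}. It is also polynomial with one stage, by the enumeration in Lemma~\ref{lem:easy}.

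\subsection{Bi-criteria problems with a strict latency threshold}

\begin{theorem}\label{th:lat}
On \emph{Communication Homogeneous} platforms, for every fixed $\gamma\in(0,1)$, there is no polynomial $(1,2^{N^{1-\gamma}})$-algorithm unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
We reduce from \textsc{3-Partition}, the case of \textsc{Equal-Partition} with $t=3p$ and $T/4<x_i<T/2$. It is NP-complete with numbers written in unary~\cite{GJ}, and each part of a solution has three elements.

We build a ladder. Let $K=p^3+3p+4$ and $y=K-p-1$. For $1\le j\le p$, class $j$ has $K+j$ processors. One of them has weight $M(K-j+j^2)$ and the others have weight $M(K-j)$, so the class has total weight $MK^2$. Item $i$ has weight $My+x_i$. Hence $G=M(K^2+3y)+T$. With $\kappa_j=K+j+3$, the number of processors is $m=\sum_j\kappa_j$. Put
\[
Q=m+p+2,\qquad \delta_j=Q^{p-j}\quad(0\le j\le p),\qquad L=\sum_{j=1}^p\kappa_j\delta_{j-1}+p+1,\qquad S=L+1 .
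\]
Stage $j$ has work $S^j$, class $j$ has speed $S^j$, and the items have speed $S^p$. The instance has polynomial size.

Given a partition, map stage $j$ on class $j$ and the three items of part $j$. The latency is $L$ and every group has weight $G$, so the mapping is feasible.

Conversely, take a mapping with latency at most $L$ and $\FP\le2^{N^{1-\gamma}}F$. By Lemma~\ref{lem:ladder}, its groups have weight at least $G$. As $S>L$, the group that runs stage $j$ contains only items and processors of classes $j$ and above. Each of these has weight at most $M(K-j)$, apart from the extra terms $Mi^2$, whose sum is at most $Mp^3$. Any $\kappa_j-1$ of them therefore weigh at most
\[
M\bigl((K+j+2)(K-j)+p^3\bigr)\le M(K^2+2K+p^3)<M(K^2+3y)<G .
\]
So the group that runs stage $j$ has at least $\kappa_j$ members.

Suppose that some interval has several stages, and let the first such interval start at stage $j$. Its group has at least $\kappa_{j+1}=\kappa_j+1$ members. The latency is then at least $\sum_{i\le j}\kappa_i\delta_{i-1}+\delta_{j-1}$. This exceeds $L$, because
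\[
\delta_{j-1}=Q\delta_j>m\delta_j+p+1\ge\sum_{i>j}\kappa_i\delta_{i-1}+p+1 .
\]
Hence there are $p$ groups, and Lemma~\ref{lem:ladder} gives a partition.
\end{proof}

\subsection{Bi-criteria problems with two relaxed thresholds}\label{sec:alg}

\begin{theorem}\label{th:alg}
Fix a rational $\eps\in(0,1)$. On \emph{Communication Homogeneous} platforms, for every $\alpha\ge1+\eps$, there is a deterministic $(\alpha,1+\eps)$-algorithm with running time $N^{O(E(m,\alpha))}$, where the hidden constant depends only on $\eps$. In particular, there is a $(1+\eps,1+\eps)$-algorithm with running time $N^{O(\log m/\log\log m)}$.
\end{theorem}

Informally, we reduce to $O(\log m)$ groups and share the processors among them by dynamic programming. Tracking the reliability of one group accurately costs a factor $N^{O(1)}$, which would give $N^{O(\log m)}$ in all. To do better, we show that a few groups can be dissolved at little cost in latency. Their processors give most other groups a safety margin, and a group with a margin only needs to be tracked coarsely.

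In this subsection, hidden constants may depend on $\eps$. We assume $m\ge16$, since otherwise all mappings can be enumerated in polynomial time. We aim at the ratios $(1+2\eps)^4$ and $1+3\eps$ with $\eps\le1/2$, and we rescale $\eps$ at the end. By Lemma~\ref{lem:easy} we may assume $F>0$. We may also assume $F\le1/(1+3\eps)$, since otherwise it suffices to try the fastest processor alone.

\paragraph{Integer weights.}
Let $\theta=1+\eps/(2m)$, so that $\theta^m\le1+\eps$. Let $H$ be the least power of two with $\theta^{-H}\le\eps F/m$. Then $H\ln\theta\le2\ln(m/(\eps F))$, and so $H=N^{O(1)}$. The \emph{weight} $a_u$ of processor $u$ is now the largest integer in $[0,H]$ with $\fp_u\le\theta^{-a_u}$. For a set $A$, let $a(A)=\sum_{u\in A}a_u$ and $y(A)=\min(H,a(A))$. Then
\begin{equation}\label{eq:round}
q(A)\le\theta^{-y(A)}\le(1+\eps)\,q(A)+\eps F/m .
\end{equation}
The first inequality is immediate, and so is the second when $y(A)=H$. When $y(A)<H$, every $u\in A$ has $\fp_u>\theta^{-a_u-1}$, which gives $\theta^{-a(A)}\le\theta^mq(A)$.

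Define the real number $h>0$ by $\theta^{-h}=(1+2\eps)F$. Our assumption on $F$ bounds $h\ln\theta$ from below by a positive constant. Since $H\ln\theta\le2h\ln\theta+O(\log m)$, we obtain
\begin{equation}\label{eq:Hh}
H/h=O(\log m).
\end{equation}

\begin{lemma}\label{lem:label}
Consider a mapping with groups $A_1,\dots,A_p$ and $\FP\le F$, and let $y_j=y(A_j)$. Then $h\le y_j\le H$ for all $j$. Suppose that the groups of a second mapping carry distinct labels from $\{1,\dots,p\}$, and that the group labeled $j$, if any, has weight at least $y_j$. Then the second mapping fails with probability at most $(1+2\eps)F$.
\end{lemma}

\begin{proof}
As $q_j\le F$, \eqref{eq:round} gives $\theta^{-y_j}\le(1+2\eps)F$, that is, $y_j\ge h$. The group labeled $j$ fails with probability at most $\theta^{-y_j}$. By \eqref{eq:fp} and \eqref{eq:round}, the second mapping fails with probability at most
\[
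\sum_j\theta^{-y_j}\prod_{i<j}(1-\theta^{-y_i})\le\sum_j\bigl((1+\eps)q_j+\eps F/m\bigr)\prod_{i<j}(1-q_i)\le(1+2\eps)F .\qedhere
\]
\end{proof}

\paragraph{Candidate cuts.}
Let $\Xi$ be the set of the numbers $(\eps L/m)(1+\eps)^i$ for integers $0\le i\le\lceil\log_{1+\eps}(m/\eps)\rceil$. Let $\mathcal C$ contain $0$ and, for each $\xi\in\Xi$, the least $c\in\{0,\dots,n-1\}$ with $\delta_c\le\xi$, if there is one. Thus $|\mathcal C|=O(\log m)$.

\begin{lemma}\label{lem:cuts}
If a feasible mapping exists, then there is a mapping with cuts in $\mathcal C$, with strictly increasing $\sigma_j$ and $k_j$, with latency at most $(1+2\eps)L$, and with $\FP\le F$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:normal} to a feasible mapping. Since $\delta_{c_j}\le L$, there is a least $\xi\in\Xi$ with $\xi\ge\delta_{c_j}$. Let $c'_j\in\mathcal C$ be the cut associated with this $\xi$. Then $c'_j\le c_j$ and $\delta_{c'_j}\le(1+\eps)\delta_{c_j}+\eps L/m$.

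Give stage $i$ to the last group $A_j$ with $c'_j<i$, and delete the groups that get no stage. The index $j$ is non-decreasing in $i$, so each remaining group runs an interval. The interval of $A_j$ starts at stage $c'_j+1$: if $A_j$ gets stage $i$, then $c'_l\ge i\ge c'_j+1$ for all $l>j$. No stage moves to an earlier group, so no stage is slowed down. As $\sum_jk_j\le m$, the latency is at most $(1+\eps)L+\eps L$. The remaining groups form a subsequence of the original ones, which gives the other claims.
\end{proof}

\paragraph{Safety margins.}
The next lemma is the core of the proof. The number $r_j$ is the resolution at which group $j$ has to be tracked.

\begin{lemma}\label{lem:margin}
There is a constant $c_\eps$ with the following property. If a feasible mapping exists, then there are a mapping with cuts in $\mathcal C$, groups $A'_j$ and latency at most $(1+2\eps)^3L$, and powers of two $r_j\in[1,H]$, such that:
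\begin{enumerate}
\item[(a)] $\prod_jr_j\le N^{c_\eps\log m/\log\log m}$;
\item[(b)] every mapping with the same cuts, whose groups $B_j$ satisfy $a(B_j)\ge a(A'_j)/(1+1/r_j)$, has $\FP\le(1+2\eps)F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from the mapping of Lemma~\ref{lem:cuts}. The symbols $p$, $A_j$, $k_j$, $\sigma_j$, $c_j$ and $y_j=y(A_j)$ always refer to this mapping. Note that $p=O(\log m)$ and $k_j\ge j$. Group $A_j$ carries the label $j$, and we index the final groups by their labels. Put
\[
R=\lceil(\log m)^{1/4}\rceil\ge2,\qquad g=\lceil R^2/\eps\rceil,\qquad z=2g=O(\sqrt{\log m}).
\]
Call an index $j$ \emph{flat} if $j<p$ and $k_{j+1}\le Rk_j$. At most $1+\log m/\log R$ indices are not flat.

\smallskip\noindent\emph{Step 1: dissolving groups.}
List the flat indices in increasing order, and cut the list into batches of $g$, leaving fewer than $g$ at the end. In each batch, pick an index $d$ that minimizes $k_d\delta_{c_d}$, and call it a \emph{donor}. The donors split the other flat indices into runs, each of fewer than $z$ indices.

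Delete the group of each donor $d$, and give its stages to the next surviving group, which is faster. Three consecutive integers cannot all be donors, and $p$ is not a donor. So this group is either $A_{d+1}$, or $A_{d+2}$ with $d+1$ flat. It has at most $R^2k_d$ members. The latency grows by at most
\[
R^2\sum_{d\text{ donor}}k_d\delta_{c_d}\le\frac{R^2}{g}\sum_jk_j\delta_{c_j},
\]
hence by a factor at most $1+\eps$.

\smallskip\noindent\emph{Step 2: donors whose weight cannot be shared.}
The \emph{core} of a donor $d$ is the set of the $z$ heaviest processors of $A_d$, or all of $A_d$ if $k_d\le z$. Call $d$ \emph{concentrated} if its core has weight at least $y_d/2$.

Suppose that there are at least two concentrated donors, and let $d<d'$ be the last two. The union $Z$ of their cores has at most $2z$ members, all of speed at least $\sigma_d$, and $a(Z)\ge\min(y_d,y_{d'})$. The surviving groups $A_j$ with $2z\le j<d$ run consecutive intervals. If there are any, replace them all by the single group $Z$, labeled by whichever of $d,d'$ attains this minimum. The latency does not increase, because $Z$ is at least as fast as each replaced group, and no larger.

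After this step, in all cases, no group $A_j$ with $j\ge2z$ survives before a concentrated donor other than the last one.

\smallskip\noindent\emph{Step 3: sharing the other donors.}
Call a surviving group $A_i$ a \emph{recipient} if $i$ is flat, $i\ge2z$, and the first donor $d(i)$ after $i$ exists and is not concentrated. Any other group is of one of five kinds:
\begin{itemize}
\item it is $Z$;
\item its index is not flat;
\item its index is below $2z$;
\item its index is in the run that is followed by no donor;
\item its index is in the run just before the last concentrated donor.
\end{itemize}
So the number of non-recipients is at most
\begin{equation}\label{eq:few}
2+4z+\log m/\log R=O(\log m/\log\log m).
\end{equation}

Let $d$ be a donor that is not concentrated. Its processors are all unused, and those outside its core weigh at least $y_d/2\ge h/2$ in total. Deal the processors of $A_d$ cyclically into $z$ piles, by non-increasing weight. A processor dealt in one round is at least as heavy as each processor of the next round. Hence every pile weighs at least $h/(2z)$.

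Fewer than $z$ recipients have $d(i)=d$, so each can be given a pile of its own. Add to $A_i$ the $\lceil\eps k_i\rceil$ heaviest processors of its pile, or the whole pile if it is smaller. These processors have speed at least $\sigma_d>\sigma_i$. Moreover $k_i\ge2z\ge1/\eps$, so $\lceil\eps k_i\rceil\le2\eps k_i$. Over all recipients, the latency therefore grows by a factor at most $1+2\eps$.

The result is the mapping $(A'_j)$. Its cuts are among the $c_j$, and its latency is at most $(1+2\eps)^3L$. Every group has $a(A'_j)\ge y_j$. Since a pile has at most $k_{d(i)}$ members, a recipient gets at least a fraction $\eps k_i/k_{d(i)}$ of the weight of its pile. As $y_i\le H$, this gives
\begin{equation}\label{eq:eta}
a(A'_i)\ge(1+\eta_i)\,y_i,\qquad\text{where }\ \eta_i=\frac{\eps h}{2zH}\cdot\frac{k_i}{k_{d(i)}}<1 .
\end{equation}

\smallskip\noindent\emph{Step 4: choosing the resolutions.}
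For a non-recipient, let $r_j=H$. For a recipient, let $r_i$ be the least power of two that is at least $\min(H,1/\eta_i)$.

To prove (b), we check that $a(B_j)\ge y_j$ for all labels $j$, and apply Lemma~\ref{lem:label}. If $r_j=H$, then $a(B_j)\ge y_j-y_j/(H+1)>y_j-1$, and both $a(B_j)$ and $y_j$ are integers. Otherwise $A_j$ is a recipient with $r_j\ge1/\eta_j$, and \eqref{eq:eta} applies.

It remains to prove (a). By \eqref{eq:few}, the non-recipients contribute $N^{O(\log m/\log\log m)}$ to the product. For a donor $d$, let $d^-$ be the previous donor, with $k_{d^-}=1$ if there is none. A recipient with $d(i)=d$ has $k_i\ge k_{d^-}$. By telescoping,
\[
\prod_{i\text{ recipient}}\frac{k_{d(i)}}{k_i}\le\prod_{d\text{ donor}}\Bigl(\frac{k_d}{k_{d^-}}\Bigr)^z\le m^z .
\]
Using $r_i\le2/\eta_i$ and \eqref{eq:Hh}, the recipients contribute at most
\[
\Bigl(\frac{4zH}{\eps h}\Bigr)^{p}m^z=(\log m)^{O(\log m)}\,m^{O(\sqrt{\log m})}=m^{O(\sqrt{\log m})},
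\]
which is also $N^{O(\log m/\log\log m)}$.
\end{proof}

\paragraph{Assigning the processors.}
We use dynamic programming with trimmed state spaces, in the tradition of~\cite{IK}. The lists are merged along a balanced tree, a standard way to let rounding errors accumulate only $O(\log m)$ times.

\begin{lemma}\label{lem:dp}
Given $p=O(\log m)$ cuts, integers $r_1,\dots,r_p\in[1,H]$, and a bound $L'>0$ of length $N^{O(1)}$, one can compute in time $(\prod_jr_j)^2(\log N)^{O(p)}N^{O(1)}$ a list of mappings with these cuts that has the following property. For every mapping $(A_j)$ with these cuts and latency at most $L'$, the list contains a mapping $(B_j)$ with latency at most $(1+2\eps)L'$ and $a(B_j)\ge a(A_j)/(1+1/r_j)$ for all $j$.
\end{lemma}

\begin{proof}
Let $\tau_j(B)=\max_{u\in B}W_j/s_u$, with $\tau_j(\emptyset)=0$. We consider tuples $(B_1,\dots,B_p)$ of disjoint, possibly empty sets with $\tau_j(B_j)\le L'$. Let $D=\lceil\log m\rceil$. The \emph{signature} of a tuple records, for each $j$, the three values
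\[
\bigl\lfloor\log_{1+\eps/(2D)}|B_j|\bigr\rfloor,\qquad
\bigl\lfloor\log_{1+1/(2Dr_j)}a(B_j)\bigr\rfloor,\qquad
\Bigl\lceil\frac{p\,\tau_j(B_j)}{\eps L'}\Bigr\rceil,
\]
with a special symbol for the logarithm of $0$. A signature can be computed in polynomial time. As $a(B_j)\le mH$, there are at most $(\log N)^{O(p)}\prod_jr_j$ signatures.

Place the processors at the leaves of a binary tree of height $D$. The list of a leaf holds all tuples that use no other processor; there are at most $p+1$. At an internal node, form the componentwise union of each tuple of the left child with each tuple of the right child, and keep one tuple per signature. This takes the stated time.

Fix $(A_j)$, and let $A_j^v$ be the part of $A_j$ below node $v$. We claim that if $v$ has height $e$, then its list contains a tuple such that, for all $j$:
\begin{itemize}
\item $B_j$ is empty exactly when $A_j^v$ is;
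\item $|B_j|\le(1+\frac{\eps}{2D})^e|A^v_j|$ and $a(B_j)\ge(1+\frac1{2Dr_j})^{-e}a(A^v_j)$;
\item $B_j$ and $A_j^v$ have the same third signature value.
\end{itemize}
This is clear at a leaf. At an internal node, take the union of the tuples given by induction for the two children. Sizes and weights add up, and the third value of a union is the maximum of the two third values. So the union satisfies the claim with $e-1$ in place of $e$. The tuple kept for its signature loses at most one more factor in size and in weight.

At the root, the claim gives a mapping with $|B_j|\le(1+\eps)|A_j|$, $a(B_j)\ge a(A_j)/(1+1/r_j)$ and $\tau_j(B_j)\le\tau_j(A_j)+\eps L'/p$. Its latency is at most $(1+\eps)L'+\eps L'$. We output the tuples of the root that have no empty set.
\end{proof}

\begin{algo}[Relaxing both thresholds]\label{alg:main}\leavevmode
\begin{enumerate}
\item Compute the weights $a_u$ and the set $\mathcal C$.
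\item For each subset of $\mathcal C$ containing $0$, and each vector of powers of two $r_j\in[1,H]$ satisfying Lemma~\ref{lem:margin}(a), compute the list of Lemma~\ref{lem:dp} with $L'=(1+2\eps)^3L$.
\item Return any listed mapping with latency at most $(1+2\eps)L'$ and $\FP\le(1+2\eps)F$. If there is none, report that no mapping is feasible.
\end{enumerate}
\end{algo}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
By Lemmas~\ref{lem:margin} and~\ref{lem:dp}, Algorithm~\ref{alg:main} returns a mapping whenever a feasible one exists. It tries $m^{O(1)}$ sets of cuts and $(\log N)^{O(\log m)}$ vectors. Since $\log\log m\cdot\log\log N=O(\log N)$, we have $(\log N)^{\log m}=N^{O(\log m/\log\log m)}$. The total time is therefore $N^{O(\log m/\log\log m)}$. Running the algorithm with $\eps/16$ in place of $\eps$ brings both ratios down to at most $1+\eps$. This proves the theorem for $\alpha<\lceil\log m\rceil$, where $E(m,\alpha)=\Theta(\log m/\log\log m)$.

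For larger $\alpha$, we may assume that $\alpha$ is an integer in $[\log m,m]$, as rounding it down and capping it at $m$ change $E$ only by a constant factor. Let $\kappa=\alpha/2\ge2$. Apply Lemma~\ref{lem:normal} to a feasible mapping, and sort its groups into classes according to $\lfloor\log_\kappa k_j\rfloor$. In each class, give all the stages to the last group and delete the others. The last group is the fastest, and it is at most $\kappa$ times as large as the first. We obtain at most $p_0=1+\lfloor\log_\kappa m\rfloor$ groups, with latency at most $\kappa L$ and $\FP\le F$.

Accordingly, in step~2 we try all sets of at most $p_0$ cuts, with $r_j=H$ for all $j$ and $L'=\kappa L$. As in Step~4 above, resolution $H$ guarantees $a(B_j)\ge y(A_j)$. By Lemmas~\ref{lem:label} and~\ref{lem:dp}, some listed mapping has $\FP\le(1+2\eps)F$ and latency at most $(1+2\eps)\kappa L\le\alpha L$. We rescale $\eps$ as before. The time is $N^{O(p_0)}$, and $p_0=O(E(m,\alpha))$ because $\log\kappa\ge\frac12\log\alpha\ge\frac14\log(\alpha\log m)$.
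\end{proof}

\subsection{Optimality of the running time}

ETH states that, for some $c>0$, 3-SAT with $v$ variables cannot be solved in time $O(2^{cv})$. By the sparsification lemma~\cite{IPZ}, it rules out time $2^{o(\nu)}$, where $\nu$ is the number of clauses. This remains true for \emph{sparse} formulas, in which each clause has at most three literals and each variable occurs at most three times. Indeed, it suffices to give each occurrence its own variable, and to link the copies of a variable by a cycle of implications.

\begin{theorem}\label{th:eth}
Fix $\gamma\in(0,1)$. Let $\alpha(m)=m^{o(1)}$ be a non-decreasing function with positive integer values, computable in time $m^{O(1)}$. Under ETH, there is no $(\alpha(m),2^{N^{1-\gamma}})$-algorithm for \emph{Communication Homogeneous} platforms with running time $N^{o(E(m,\alpha(m)))}$. In particular, for any constants $\alpha,\beta\ge1$, no $(\alpha,\beta)$-algorithm runs in time $N^{o(\log m/\log\log m)}$.
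\end{theorem}

Informally, we embed a partition problem in the second example of Section~\ref{sec:ex}. The tight lower bound for partitioning is due to Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW}, who treat the number of parts as a constant. We need it to grow with the formula, so we include a proof with an explicit dependence on $p$. The plan is theirs: spread the clauses over the parts, reuse digit positions greedily, and keep one part for the leftovers. The tags below use the convexity argument behind Behrend's construction~\cite{Beh}.

\begin{lemma}[after~\cite{BDW}]\label{lem:part}
Given a sparse formula with $\nu$ clauses and an integer $p\in[2,\nu]$, one can build in time $\nu^{O(1)}$ an instance of \textsc{Equal-Partition} with $p$ parts, $t=\nu^{O(1)}$ and $\log T=O(\nu/p+p\log\nu)$, which has a solution if and only if the formula is satisfiable.
\end{lemma}

\begin{proof}
A \emph{conflict} is a pair of occurrences of opposite literals, called its \emph{ends}. Each occurrence lies in at most two conflicts. The formula is satisfiable if and only if we can select one occurrence in each clause without selecting both ends of a conflict.

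Spread the clauses over $r=p-1$ \emph{bins}, with at most $g=\lceil\nu/r\rceil$ clauses per bin. A clause \emph{touches} its bin, and a conflict touches the bins of its ends. Each of these objects touches at most two bins, and each bin is touched by at most $7g$ objects. We can thus greedily give each object $X$ a position $\pi(X)\in\{0,\dots,14g-1\}$, so that objects touching a common bin have different positions. Let $e(X)=10^{\pi(X)}$. For an occurrence $o$, let $f(o)$ be the sum of $e(X)$ over the conflicts $X$ that contain $o$.

\smallskip\noindent\emph{Pieces.} We create pieces, each with a \emph{type} $\{i,j\}$ (a pair of bins, possibly equal) and a \emph{payload}:
\begin{itemize}
\item for each conflict $X$ with ends in bins $i$ and $j$, a \emph{token} of type $\{i,j\}$ and payload $e(X)$;
\item for each occurrence $o$ in a clause $C$ of bin $i$, a \emph{selector} of type $\{i,i\}$ and payload $e(C)+\sum_{o'\in C,\,o'\ne o}f(o')$;
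\item for each type, $2z$ \emph{blanks} of payload $0$, where $z$ is the total number of tokens and selectors.
\end{itemize}
Let $P_i$ be the sum of $e(C)+\sum_{o\in C}f(o)$ over the clauses $C$ of bin $i$.

Consider a set of pieces whose types all contain $i$. Their payloads involve only objects touching bin $i$, each with total coefficient at most $5$. So no carry occurs in base $10$. Comparing digits, the total payload is $P_i$ if and only if:
\begin{enumerate}
\item[($*$)] the set has exactly one selector for each clause of bin $i$, and, for each conflict $X$ touching bin $i$, the number of tokens of $X$ in the set (zero or one) equals the number of selected ends of $X$ in bin $i$.
\end{enumerate}

\noindent\emph{Tags.} Let $t_0$ be the number of pieces, and $Q=r^2t_0+1$. With $\mu=\min(i,j)$, define
\[
\mathrm{tag}(i,j)=Q^{3(i+j)}\bigl(1+\mu Q+\mu^2Q^2\bigr).
\]
The \emph{value} of a piece is the tag of its type plus $Q^{6r+3}$ times its payload. The target of bin $i$ is
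\[
T_i=z\sum_{j=1}^r\mathrm{tag}(i,j)+Q^{6r+3}P_i .
\]
Take a set of pieces of total value $T_i$. In the $6r+3$ lowest digits in base $Q$, no carry occurs. So the set has no piece whose type has a sum outside $\{i+1,\dots,i+r\}$. For each $j$, it has exactly $z$ pieces whose type has sum $i+j$. Their parameters $\mu$ have mean $\min(i,j)$ and mean square $\min(i,j)^2$. The variance is zero, so all these pieces have type $\{i,j\}$. Hence a set has value $T_i$ if and only if it consists of $z$ pieces of each type $\{i,j\}$, $1\le j\le r$, and satisfies~($*$).

It follows that disjoint sets of values $T_1,\dots,T_r$ exist if and only if the formula is satisfiable. Given such sets, ($*$) defines a selection, and no conflict has two selected ends because it has only one token. Given a valid selection, we distribute selectors and tokens according to~($*$), and complete with blanks. There are enough blanks, since a type is needed by at most two bins.

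\smallskip\noindent\emph{Equal targets.} Let $U$ be the total value of the pieces, and $T_p=U-\sum_{i\le r}T_i$. If $T_p<0$, the formula is unsatisfiable, and we output the single integer $p$, with $T=1$. Otherwise we output the values of the pieces and the $p$ integers $3U-T_i$, with $T=3U$. Any two of these $p$ integers add up to more than $T$. So each part of a solution holds exactly one of them, and the part holding $3U-T_i$ has pieces of total value $T_i$. Finally, $\log T=O(g+r\log\nu)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:eth}]
Take a sparse formula with $\nu$ clauses, where $\nu$ is large.

\smallskip\noindent\emph{Parameters.} For $\ell\ge2$, let
\[
p(\ell)=\Bigl\lfloor\frac{\ell}{4\log(\alpha(2^\ell)\,\ell)}\Bigr\rfloor .
\]
This tends to infinity, because $\alpha(m)=m^{o(1)}$. Let $\ell$ be the least integer with $\ell\,p(\ell)\ge\nu$, and set $m=2^\ell$, $p=p(\ell)$ and $\alpha=\alpha(m)$. Then $\sqrt\nu\le\ell\le\nu$ and $2\le p\le\ell/4$. Since the function $\alpha$ is non-decreasing, $p(\ell)=O(p(\ell-1))$. The minimality of $\ell$ thus gives $\ell p=O(\nu)$. Also, $E(m,\alpha)=O(p)$.

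Apply Lemma~\ref{lem:part}. As $\nu/p\le\ell$ and $p\log\nu\le2p\log\ell\le\ell$, we get an instance with $T=2^{O(\ell)}$ and $t=\ell^{O(1)}\le2^{\ell/2}$.

\smallskip\noindent\emph{The ladder.} Put
\[
L=4p,\qquad R=2\alpha L,\qquad S=\alpha L+1,\qquad K_j=tR^{j-1},\qquad D=MtR^p .
\]
Stage $j$ has $w_j=S^j$ and $\delta_{j-1}=1/K_j$, and $\delta_p=1$. For $1\le j\le p$, class $j$ has $K_j$ processors of speed $S^j$ and weight $D/K_j=MR^{p-j+1}$. Item $i$ has speed $S^p$ and weight $x_i$. Hence $G=D+T$.

We have $R=8\alpha p\le(\alpha\ell)^2$, so $R^p\le2^{\ell/2}$. So far there are at most $tR^p\le m$ processors. We add processors of speed $1$ and weight $0$ to reach exactly $m$. Since $pG=2^{O(\ell)}$, the length $N$ and the construction time are $2^{O(\ell)}$.

\smallskip\noindent\emph{Correctness.} Given a partition, map stage $j$ on class $j$ and the items of part $j$. Every group has weight $G$. The latency is at most $\sum_j(K_j+t)/K_j+p+1\le L$, so the mapping is feasible.

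Conversely, take a mapping with latency at most $\alpha L$ and $\FP\le2^{N^{1-\gamma}}F$. A group whose interval starts at stage $j$ has at most $\alpha LK_j=K_{j+1}/2$ members when $j<p$. If it also runs stage $j+1$, then it contains only items and processors of classes $j+1$ and above, because $S>\alpha L$. Its weight is then at most $D/2+pT<D$, which contradicts Lemma~\ref{lem:ladder}. So there are $p$ groups, and Lemma~\ref{lem:ladder} gives a partition.

An $(\alpha,2^{N^{1-\gamma}})$-algorithm therefore returns a mapping if and only if the formula is satisfiable. With running time $N^{o(E(m,\alpha))}$, it would decide the formula in time $2^{O(\ell)}+2^{o(\ell p)}=2^{o(\nu)}$, contradicting ETH.
\end{proof}

\section{Related work and conclusion}\label{sec:conc}

The closest work is~\cite{BRR}, which provides the model, the polynomial cases, the conjecture, and the example that we turned into a reduction. For \emph{Fully Heterogeneous} platforms, Benoit, Robert and Thierry~\cite{BRT} later showed that the latency of interval mappings alone is NP-hard to minimize, and to approximate within any constant. Their hardness comes from the links, since latency alone is trivial to minimize when links are identical. Reliability under a throughput constraint is studied in~\cite{BBR,BMRS}. Reliability together with period and latency is studied in~\cite{BDGR}, in a different model where the risk of failure depends on the duration of each operation.

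The connection between \textsc{Product-Partition} and the reliability of series-parallel systems appears in Ng et al.~\cite{NBCK}. In our problem the subsystems are not prescribed, so a reduction must also prevent the mapping from merging them. Jansen et al.~\cite{JKMS} proved a nearly tight ETH lower bound for bin packing with few bins. Bringmann, D\"urr and W\k{e}grzycki~\cite{BDW} made it tight, and their improvement is what allows Theorem~\ref{th:eth} to match Theorem~\ref{th:alg}.

We have shown that heterogeneous links are not needed for the latency and reliability problem to be hard: two speeds and unequal failure probabilities are enough. With identical links, relaxing a single threshold is of almost no help unless $\mathrm P=\mathrm{NP}$. When both are relaxed by fixed factors larger than $1$, the best exponent of the running time is $\Theta(\log m/\log\log m)$ under ETH. With the failure threshold relaxed by $1+\eps$, every latency factor $m^{\gamma}$ with fixed $\gamma>0$ can be reached in polynomial time.

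Two questions remain. First, we treated $\eps$ as a constant, and we do not know the best dependence on it. Second, the reductions for Theorems~\ref{th:lat} and~\ref{th:eth} use extremely small failure thresholds. It would be interesting to know whether faster schemes exist when $F\ge N^{-O(1)}$.

\end{document}
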